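# The degree of closed-form solutions to linear regression without correspondences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression without correspondences one must recover $\xi^*\in\mathbb R^n$ from a matrix $A\in\mathbb R^{m\times n}$ and a shuffled copy $y$ of $A\xi^*$. Tsakiris et al. showed that the first $n$ power sums of $y$ confine $\xi^*$ to the roots of a polynomial system of degree $n!$. One more power sum is known to make $\xi^*$ a rational function of $y$, but that function again has factorial degree. We determine how far these degrees can be lowered when arbitrary polynomials in $y$ are allowed. For generic $A$ with at least polynomially many rows, there is a sharp threshold at
$$D_n=\frac{3}{2\pi^2}\,n^2\log^2 n .$$
Below degree $(1-o(1))D_n$ in $y$, no polynomial identity links the observations to a coordinate of $\xi^*$. Above degree $(1+o(1))D_n$, every form in $\xi^*$ is a symmetric polynomial in $y$. This yields a single rational formula that is exact for every $\xi^*$ and Lipschitz under noise. The factorial survives in the number of terms: formulas in polynomially many power sums need $(n!)^{1-o(1)}$ terms in any fixed basis, and $(n!)^{1+o(1)}$ terms suffice.

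**Index Terms.** Linear regression without correspondences, unlabeled sensing, symmetric polynomials, elimination, lower bounds.

## 1 Introduction

Since Legendre and Gauss, the solution of an ordinary regression problem has been given by a formula. Once the matrix $A$ is fixed, the estimate $(A^\top A)^{-1}A^\top y$ is a polynomial of degree one in the observations. This paper asks what replaces that formula when the order of the observations is lost.

### 1.1 Regression Without Correspondences in Closed Form

Let $y=\Pi A\xi^*$, where $A\in\mathbb R^{m\times n}$ is known, $m\gg n$, and both $\xi^*$ and the permutation matrix $\Pi$ are unknown.

**Problem 1.** *Find the least degree and the least number of terms of a formula that expresses $\xi^*$ through $y$ for every $\Pi$. The coefficients may depend on $A$ in any way.*

### 1.2 Prior Art

For generic $A$, every $\xi^*$ is determined by $y$ once $m\ge 2n$ [2]. The power sums $p_k(z)=z_1^k+\dots+z_m^k$ were used to remove $\Pi$ in [3] and, as moments, in [4]. Tsakiris, Peng, Conca, Kneip, Shi and Choi [1] proved that for generic $A$ the system
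$$p_k(Ax)=p_k(y),\qquad k=1,\dots,n, \tag{1}$$
has between $1$ and $n!$ complex roots for every $y$. Their algorithm computes all the roots and selects one.

Answering a question of [3] (see also [5]), Liang, Lu, Tsakiris and Zhi [6], [7] showed that the count $n!$ is attained and that adding $p_{n+1}$ isolates a generic $\xi^*$. Hence $\xi^*$ is a rational function of $p_1(y),\dots,p_{n+1}(y)$. We observe in §2.2 that any such function has degree at least $n!-1$. To our knowledge, no formula of degree polynomial in $n$ was known. The only available lower bound was the one of order $n$ that algebraic independence gives for symmetric formulas.

Other lower bounds for this problem are statistical. Noise thresholds appear in [8] and in the recent work of Gong, Wu and Xu [9], one of whose tests uses products of moments. Li [10] proved that polynomials of degree $o(n^{1/4})$ in $A$ and $y$ jointly cannot detect the model. These results do not address exact identities with unrestricted dependence on $A$.

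On the algebraic side, our lower bound passes through algebras generated by forms $\sum_j\gamma_{kj}x_j^k$. Etingof and Rains [11] studied when these algebras are Cohen–Macaulay.

### 1.3 Contributions

For $m\ge n^3\log^2n$ we show that the least degree in Problem 1 is $(1+o(1))D_n$. The lower bound covers implicit equations and non-symmetric polynomials as well. It follows from a general independence theorem, which also shows that about $n!$ terms are unavoidable.

For $m\ge n^{10}$ we show that, at asymptotically the same degree, symmetric polynomials already produce every form in $\xi^*$. Thus the restriction of symmetric forms to a generic $n$-dimensional subspace passes from injective to surjective within a window of $o(D_n)$ degrees.

## 2 Theoretical Contributions

We fix conventions in §2.1, define the formulas under study in §2.2, state the results in §2.3 and prove them in §2.4. The appendices record the classical facts that we use.

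### 2.1 Genericity and Notation

As in [1], a property holds for *generic* $A$ if it fails only on a set of measure zero in $\mathbb R^{m\times n}$. We repeatedly use the following principle. If a matrix whose entries are polynomials in $A$ has rank at least $s$ at one complex $A$, then it has rank at least $s$ for generic real $A$.

We write $x=(x_1,\dots,x_n)$, $z=(z_1,\dots,z_m)$ and $[n]=\{1,\dots,n\}$. A *form* is a homogeneous polynomial, and $S_d$ is the space of forms of degree $d$ in $\mathbb C[x]$. The product of two spaces of polynomials is the span of the products of their elements. Degrees of elements of $\mathbb C[p_1,\dots,p_r]$ are measured in $z$, so $p_k$ has degree $k$. Logarithms are natural unless a base is shown.

### 2.2 Closed Forms and Eliminants

A *closed form* for $A$ consists of symmetric polynomials $F_1,\dots,F_n,G\in\mathbb C[z]$ such that $G(Ax)\not\equiv0$ and $F_j(Ax)=x_jG(Ax)$ for all $j$. It gives $\xi_j^*=F_j(y)/G(y)$ whenever $G(y)\ne0$. Its degree is the largest degree of these polynomials.

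**Example 1.** The running example of [1] has rows $(-1,-2)$, $(2,-3)$, $(0,4)$ and $y=(8,-5,-4)^\top$. For this matrix, $\xi_1^*=p_1+\xi_2^*$ and
$$\xi_2^*=\frac{338p_3+309p_1p_2-3911p_1^3}{468p_2-8820p_1^2}.$$
At $y$ we have $(p_1,p_2,p_3)=(-1,105,323)$, and the formula returns $\xi^*=(1,2)^\top$.

Our lower bounds apply to a wider class. An *eliminant* for $A$ is a nonzero polynomial $\Phi\in\mathbb C[z,X]$ such that
$$\Phi(\Pi Ax,\;x_1)=0\qquad\text{for all }x\text{ and all permutation matrices }\Pi .$$
Its *degree* is its degree in $z$. It need not be symmetric, and its degree in $X$ is unrestricted.

A closed form gives the eliminant $GX-F_1$. Eliminating $x_2,\dots,x_n$ from (1) gives one of degree $n!$. Any nonzero polynomial that vanishes on all permuted copies of the range of $A$ is also an eliminant.

Using only $n+1$ power sums does not lower the degree. Suppose that $F=(F_1,\dots,F_n)$ and $G$ give a closed form of degree $d$ in $\mathbb C[p_1,\dots,p_{n+1}]$, with $A$ generic. The polynomials $p_kG^k-p_k(AF)$, $k\le n+1$, vanish on the range of $A$ and have degree at most $(n+1)(d+1)$. They are not all zero, since $n+1$ algebraically independent elements cannot be polynomials in the $n$ functions $F_j/G$. By [6, Lemma 4.9], the minimal polynomial of $p_{n+1}(Ax)$ over the field generated by the first $n$ power sums has degree $n!$. Every relation therefore has degree at least $(n+1)!$, and so $d\ge n!-1$.

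### 2.3 Main Results

Throughout, $0<\delta<1$ is fixed, and "$n$ large" means $n\ge n_0(\delta)$.

#### 2.3.1 Exact data

The $n+1$ polynomials $z_1,\dots,z_{n+1}$ become dependent on every $n$-dimensional subspace. Our first result shows that symmetric polynomials behave very differently. Put
$$\nu(n,r)=\frac{n!}{(6+6\log r)^n}.$$
This equals $(n!)^{1-o(1)}$ whenever $\log r=n^{o(1)}$.

**Theorem 1.** *Let $r\ge2$ and $m\ge nr$. Let $F_1,\dots,F_s\in\mathbb C[p_1,\dots,p_r]$ be linearly independent, of arbitrary degrees, with $s\le\nu(n,r)$. If $A$ is generic, then $F_1(Ax),\dots,F_s(Ax)$ are linearly independent.*

This gives both lower bounds.

**Theorem 2.** *The following hold for generic $A$.*

1. *If $n$ is large and $m\ge n^3\log^2n$, then every eliminant has degree greater than $(1-\delta)D_n$.*
2. *Let $n,r\ge2$ and $m\ge nr$, and fix a vector space basis $\mathcal B$ of $\mathbb C[p_1,\dots,p_r]$ independently of $A$. Every eliminant $\sum_{i=1}^sF_i(z)g_i(X)$ with $F_i\in\mathcal B$ has $s>\nu(n-1,r)$.*

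The next theorem attains both the constant in the degree and the exponent of $n!$.

**Theorem 3.** *Let $n$ be large, $m\ge n^2\log^2n$, and $A$ generic. There is a closed form of degree at most $(1+\delta)D_n$ with at most $(n!)^{1+\delta}$ monomials in the power sums.*

That closed form may have poles at some signals. The following stronger statement removes them at no asymptotic cost in degree.

**Theorem 4.** *Let $n$ be large, $m\ge n^{10}$, and $A$ generic. There is $r=O_\delta(n\log n)$ such that, for every $d\ge(1+\delta)D_n$, every element of $S_d$ equals $F(Ax)$ for some form $F\in\mathbb C[p_1,\dots,p_r]$ of degree $d$.*

#### 2.3.2 Corrupted data

Theorem 4 of [1] shows that some root of the noisy system (1) is close to $\xi^*$, with an unspecified Hölder exponent. Our Theorem 4 gives a formula that needs no choice of root and has exponent one.

**Theorem 5.** *Under the hypotheses of Theorem 4, let $d$ be the least odd integer with $d\ge(1+\delta)D_n$. There are a vector $F$ of $n$ real symmetric forms of degree $d$ and a constant $\tau=\tau(A,\delta)$ such that*
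$$\hat\xi(z)=\frac{F(z)}{\|z\|_2^{\,d-1}},\qquad \hat\xi(0)=0,$$
*satisfies $\|\hat\xi(\Pi A\xi^*+\varepsilon)-\xi^*\|_2\le\tau\|\varepsilon\|_2$ for all $\xi^*\in\mathbb R^n$, all $\varepsilon\in\mathbb R^m$ and all $\Pi$.*

### 2.4 Proofs

#### 2.4.1 Prescribing the power sums

The following lemma lets us choose the forms $p_k(Ax)$ separately for each $k$.

**Lemma 1.** *Let $\ell_1,\dots,\ell_N$ be linear forms, and let $f_k=\sum_i\gamma_{ki}\ell_i^k$ for $k\in[r]$, with $\gamma_{ki}\in\mathbb C$. If $m\ge rN$, there is $A\in\mathbb C^{m\times n}$ with $p_k(Ax)=f_k$ for all $k\in[r]$.*

*Proof.* By Newton's identities and the fundamental theorem of algebra, for each $i$ there are $c_{i1},\dots,c_{ir}\in\mathbb C$ with $\sum_jc_{ij}^k=\gamma_{ki}$ for all $k\in[r]$. Take the $c_{ij}\ell_i$ as the entries of $Ax$, and fill up with zero rows. ∎

#### 2.4.2 Proof of Theorem 1

Identify $\mathbb C[p_1,\dots,p_r]$ with the polynomial ring $\mathbb C[t]=\mathbb C[t_1,\dots,t_r]$. Call a finite-dimensional space $L\subset\mathbb C[t]$ *$n$-faithful* if some substitution
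$$t_k\longmapsto\gamma_{k1}x_1^k+\dots+\gamma_{kn}x_n^k,\qquad k\in[r], \tag{2}$$
is injective on $L$. The coefficients for which this happens then form a dense Zariski open set. By Lemma 1, it suffices to prove that every space of dimension at most $\nu(n,r)$ is $n$-faithful.

We remove one variable at a time. The argument adapts Galligo's theorem on generic initial ideals [12, §15.9], by differentiating in parameters as in [13]. Generic shifts are used in a related way in identity testing [14].

**Lemma 2.** *Let $n\ge2$ and suppose that $L$ is not $n$-faithful. There is a finite set $\mathcal T\subset\mathbb Z_{\ge0}^r$ such that $\operatorname{span}\{t^c:c\in\mathcal T\}$ is not $(n-1)$-faithful and*
$$\sum_{c\in\mathcal T}\big(1+|\operatorname{supp}c|\big)\le\dim L,\qquad \sum_{c\in\mathcal T}(1+c_k)\le\dim L\quad\text{for each }k\in[r]. \tag{3}$$

*Proof.* Let $\mathbb K=\mathbb C(\gamma_1,\dots,\gamma_r)$ be a field of rational functions. Let $\sigma:\mathbb K[t]\to\mathbb K[X,t]$ be the injective homomorphism $t_k\mapsto t_k+\gamma_kX^k$. Order monomials lexicographically with $X>t_1>\dots>t_r$, and let $\mathcal M$ be the set of leading monomials of $\sigma(L\otimes\mathbb K)$. Then $|\mathcal M|=\dim L$. For each $\mu\in\mathcal M$ choose $\Phi_\mu\in L\otimes\mathbb K$ with $\sigma\Phi_\mu=\mu+(\text{smaller terms})$.

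The chain rule gives
$$\sigma\Big(\frac{\partial\Phi_\mu}{\partial\gamma_k}\Big)=\frac{\partial(\sigma\Phi_\mu)}{\partial\gamma_k}-X^k\,\frac{\partial(\sigma\Phi_\mu)}{\partial t_k}.$$
The left side lies in $\sigma(L\otimes\mathbb K)$. The first term on the right contains only monomials smaller than $\mu$. If $t_k$ divides $\mu$, the second has leading monomial $X^k\mu/t_k>\mu$. Hence
$$\mu\in\mathcal M,\quad t_k\mid\mu\quad\Longrightarrow\quad X^k\mu/t_k\in\mathcal M. \tag{4}$$

Put $\mathcal T_j=\{c:X^jt^c\in\mathcal M\}$. By (4), $\mathcal M$ contains $X^jt^c$ and $X^{j+k}t^c/t_k$ for $c\in\mathcal T_j$ and $k\in\operatorname{supp}c$. These monomials are distinct, because the exponent of $X$ reveals $k$. For fixed $k$, it also contains the distinct monomials $X^{j+ik}t^c/t_k^i$ for $c\in\mathcal T_j$ and $0\le i\le c_k$. So every $\mathcal T_j$ satisfies (3).

Suppose, for a contradiction, that every $\mathcal T_j$ spans an $(n-1)$-faithful space. Specialize $\gamma$ to a complex point at which all the $\Phi_\mu$ are defined. They then form a basis of $L$. For $\mu=X^jt^c\in\mathcal M$, let $\phi_{j,c}=t^c+(\text{smaller terms})$ be the coefficient of $X^j$ in $\sigma\Phi_\mu$. Let $L_j$ be the span of the $\phi_{j,c}$ with $c\in\mathcal T_j$.

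Each $L_j$ is $(n-1)$-faithful. Indeed, choose forms $f_k$ of type (2) in $n-1$ variables for which the $f^c$, $c\in\mathcal T_j$, are independent. Choose integer weights $\omega_k$ that induce our order on the finitely many monomials involved. Then
$$\lambda^{-\omega\cdot c}\,\phi_{j,c}(\lambda^{\omega_1}f_1,\dots,\lambda^{\omega_r}f_r)\longrightarrow f^c\qquad(\lambda\to\infty).$$
So the substitution $t_k\mapsto\lambda^{\omega_k}f_k$ is injective on $L_j$ for large $\lambda$.

Finitely many dense open sets intersect, so one substitution $t_k\mapsto f_k(x_1,\dots,x_{n-1})$ is injective on all the $L_j$. For $0\ne\Phi\in L$, the top coefficient of $\sigma\Phi$ in $X$ is a nonzero element of some $L_j$. Therefore $\Phi(f_1+\gamma_1x_n,\dots,f_r+\gamma_rx_n^r)\ne0$. This makes $L$ $n$-faithful, a contradiction. ∎

**Lemma 3.** *If $\mathcal T\neq\emptyset$ satisfies (3), then $|\mathcal T|\log|\mathcal T|\le(2+2\log r)\dim L$.*

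*Proof.* Define a probability distribution on $\mathbb Z_{\ge0}$ by $\theta(0)=1-1/r$ and $\theta(i)=r^{-2}(1-1/r)^{i-1}$ for $i\ge1$. It satisfies
$$-\log\theta(i)\le 2\log r\cdot\mathbf 1_{i>0}+\frac{1+i}{r-1}.$$
Since $\sum_{c\in\mathcal T}\prod_k\theta(c_k)\le1$, concavity of the logarithm and (3) give
$$|\mathcal T|\log|\mathcal T|\le-\sum_{c\in\mathcal T}\sum_k\log\theta(c_k)\le\Big(2\log r+\frac r{r-1}\Big)\dim L.\qquad∎$$

We now show by induction on $n$ that a space $L$ that is not $n$-faithful satisfies both $\dim L>2^{n-1}$ and $\dim L>\nu(n,r)$. For $n=1$, this holds because every one-dimensional space is $1$-faithful.

For $n\ge2$, take $\mathcal T$ from Lemma 2. By induction, $|\mathcal T|>\nu(n-1,r)$ and $|\mathcal T|\ge2^{n-2}+1\ge2^{n/2}$. The first inequality in (3) gives $\dim L\ge2|\mathcal T|-1>2^{n-1}$. Since $\log|\mathcal T|\ge n/3$, Lemma 3 gives
$$\dim L\ge\frac{n}{6+6\log r}\,|\mathcal T|>\nu(n,r).\qquad∎$$

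#### 2.4.3 Proof of Theorem 2

Let $m\ge nr$, and let $F_1,\dots,F_s\in\mathbb C[p_1,\dots,p_r]$ be linearly independent with $s\le\nu(n-1,r)$. We claim that for generic $A$,
$$\sum_iF_i(Ax)\,g_i(x_1)=0\quad\Longrightarrow\quad g_1=\dots=g_s=0. \tag{5}$$
Expand the $F_i(Ax)$ in monomials of $x_2,\dots,x_n$. The coefficients form a matrix over $\mathbb C[A,x_1]$. By Theorem 1, it has rank $s$ when the first column of $A$ is zero and the others are generic. So some $s\times s$ minor is a nonzero polynomial, and it remains nonzero in $\mathbb C[x_1]$ for generic $A$. This proves (5). Since $\mathcal B$ has countably many finite subsets, part 2 follows.

For part 1, put $d=r=\lfloor(1-\delta)D_n\rfloor$, so that $m\ge nr\ge2d$. The symmetric polynomials of degree at most $d$ lie in $\mathbb C[p_1,\dots,p_d]$. By Proposition A1, they span a space of dimension $(n!)^{\sqrt{1-\delta}+o(1)}$, which is less than $\nu(n-1,d)$ for large $n$. By (5), no eliminant of degree at most $d$ is symmetric in $z$.

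Now let $\Phi$ be any eliminant of degree at most $d$. Permuting the $z_i$ preserves eliminants, so we may assume that some monomial of $\Phi$ involves only $z_1,\dots,z_d$ and $X$. Average $\Phi$ over the permutations of $z_{d+1},\dots,z_m$. That monomial keeps its coefficient, so the average is still an eliminant. The power sums of $z_{d+1},\dots,z_m$ equal $p_k-z_1^k-\dots-z_d^k$. Hence we may assume
$$\Phi=\sum_{|\alpha|\le d}z_1^{\alpha_1}\cdots z_d^{\alpha_d}\,\Phi_\alpha(z,X),$$
with each $\Phi_\alpha$ symmetric of degree at most $d$ in $z$.

The entries of $Ax$ are distinct for a dense set of $x$. For such $x$, the polynomial $\sum_\alpha v^\alpha\Phi_\alpha(Ax,x_1)$ in $v_1,\dots,v_d$ vanishes on every $d$-tuple of distinct entries of $Ax$. Once $v_1,\dots,v_{d-1}$ are chosen, more than $d$ values remain for $v_d$. So each coefficient with respect to $v_d$ vanishes on all $(d-1)$-tuples of distinct entries.

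Repeating this argument shows that $\Phi_\alpha(Ax,x_1)=0$ for every $\alpha$, and by density for every $x$. The symmetric case then forces every $\Phi_\alpha$ to be zero, a contradiction. ∎

#### 2.4.4 Proof of Theorem 3

We adapt the classical recovery of a common root from the gradient of a resultant [15, Ch. 3]. In place of the resultant we use a relation of least degree.

Put $d=\lfloor(1+\delta)D_n\rfloor-1\le m$. Treat the entries $a_{ij}$ of $A$ as indeterminates, let $f_k=p_k(Ax)$, and give $t_k$ degree $k$. By Proposition A1, there are more monomials of degree $d$ in $t_1,\dots,t_d$ than in $x$. Hence there is a nonzero $\Phi\in\mathbb Q[A][t_1,\dots,t_d]$, homogeneous in $t$ of degree at most $d$, with $\Phi(f)=0$. Choose one of least degree.

Differentiating $\Phi(f)=0$ with respect to $a_{ij}$ gives
$$\frac{\partial\Phi}{\partial a_{ij}}(f)=-x_j\,g_i,\qquad g_i=\sum_{k=1}^dk\,(Ax)_i^{\,k-1}\,\frac{\partial\Phi}{\partial t_k}(f).$$
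By minimality, some $(\partial\Phi/\partial t_k)(f)$ is nonzero. The Vandermonde matrix $\big((Ax)_i^{k-1}\big)$ has rank $d$, so some $g_i$ is nonzero. For this $i$, set
$$F_j=t_1\frac{\partial\Phi}{\partial a_{ij}},\qquad G=\sum_{j=1}^n\Big(\sum_{l=1}^ma_{lj}\Big)\frac{\partial\Phi}{\partial a_{ij}}.$$
Then $G(f)=-f_1g_i\ne0$ and $F_j(f)=x_jG(f)$. Both facts persist for generic real $A$, so setting $t_k=p_k$ gives a closed form. Its $n+1$ polynomials are homogeneous of degree at most $d+1$. By Proposition A1, they have at most $(n!)^{\sqrt{1+\delta}+o(1)}$ terms in total. ∎

#### 2.4.5 Digits and division

Theorem 4 requires a matrix $A$ for which products of the $p_k(Ax)$ span $S_d$ almost as soon as there are enough of them. We prepare two lemmas. The first converts partitions into an efficient system of digits. It uses random sums and repeated translation in the manner of Erdős and Rényi [16].

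**Lemma 4.** *Let $g\ge1$ be an integer and $\eta>0$. There are integers $H,Q\ge2$ and sets $E_1,\dots,E_H\subset[Q-1]$, with $1\in E_h$ and $|E_h|\le g+2$, such that the following hold when each use of an element of $E_h$ has price $h$.*

1. *Every residue modulo $Q$ is a sum of such elements, repetitions allowed, of total price at most $H$.*
2. *$gH\le(1+\eta)\frac{3}{2\pi^2}\log^2Q$.*

*Proof.* Let $\lambda$ be a large integer. Let $\mathcal C$ be the set of arrays $(c_{hj})_{h\in[\lambda],j\in[g]}$ of nonnegative integers with $\sum_hhc_{hj}=\lambda$ for each $j$. These are $g$-tuples of partitions of $\lambda$, so $\log|\mathcal C|\sim g\pi\sqrt{2\lambda/3}$. Choose a prime $Q$ with $|\mathcal C|/2\le Q\le|\mathcal C|$. Then $Q>\lambda$.

Choose residues $\rho_{hj}$ modulo $Q$ independently and uniformly. Two distinct arrays give the same sum $\sum c_{hj}\rho_{hj}$ with probability $1/Q$. So for some choice, at most $|\mathcal C|+|\mathcal C|^2/Q\le2|\mathcal C|^2/Q$ ordered pairs have equal sums. By Cauchy–Schwarz, the sums cover at least half of the residues, each at price $g\lambda$.

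If a set $Y$ misses a fraction $\beta$ of the residues, then for some $s$ the set $Y\cup(Y+s)$ misses a fraction at most $\beta^2$. This follows by averaging over $s$. Thus $\kappa=\lceil\log_2\log_2Q\rceil+1$ shifts $s_1,\dots,s_\kappa$, each used at most once, suffice to cover every residue.

Take $H=g\lambda+(\kappa+1)^2$. Put $\rho_{hj}$ in $E_h$, put $s_i$ in $E_{i+1}$, put $1$ in every $E_h$, and discard zero residues. This gives part 1. Since $\kappa=O(\log\lambda)$, we have $gH/\log^2Q\to3/(2\pi^2)$ as $\lambda\to\infty$, which gives part 2. ∎

The second lemma lets $N+2n-2$ forms of one degree stand in for $N$ monomials of different degrees. Let $P_{s,s'}$ be the space of forms of bidegree $(s,s')$ in variables $u_1,\dots,u_n$ and $v_1,\dots,v_n$, where $n\ge2$.

**Lemma 5.** *Let $a_i,b_i\ge1$ be integers for $i\in[N]$. Let $M$ be the $(N+2n-2)\times N$ matrix with entries*
$$M_{li}=\sum_{j+j'=l-i+2}u_j^{a_i}v_{j'}^{b_i}.$$
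*If $s\ge(N+2n)\max a_i$ and $s'\ge(N+2n)\max b_i$, then right multiplication by $M$ maps $(P_{s,s'})^{\oplus(N+2n-2)}$ onto $\bigoplus_iP_{s+a_i,\,s'+b_i}$.*

*Proof.* At a point of $\mathbb P^{n-1}\times\mathbb P^{n-1}$, let $u_j$ and $v_{j'}$ be the first nonzero coordinates. The first nonzero entry of column $i$ is then in row $i+j+j'-2$. So $M$ has rank $N$ everywhere and defines a surjection of bundles $\mathcal O^{N+2n-2}\to\bigoplus_i\mathcal O(a_i,b_i)$.

Let $\mathcal K$ be its kernel. By Proposition B2, $\mathcal K(s,s')$ has a finite left resolution by sums of line bundles with nonnegative bidegrees. These have no higher cohomology. Hence $H^1(\mathcal K(s,s'))=0$, and the twisted map is surjective on global sections. ∎

#### 2.4.6 Proof of Theorem 4

Fix an even $g$ and $\eta>0$ with $(1+\eta)(1+6/g)<1+\delta$. Take $H$, $Q$ and the $E_h$ from Lemma 4. Implied constants below depend only on these choices. Put
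$$q=2n+1,\qquad B=(g/2+3)q,\qquad J=\lceil\log q/\log Q\rceil,\qquad \mu=H(J+Q),$$
and let $r=(4Q+HJ)B+q=O(n\log n)$. We construct $f_k\in S_k$ for $k\in[r]$ such that $R=\mathbb C[f_1,\dots,f_r]$ contains $S_d$ for all $d\ge(1+\delta)D_n$.

**The generators.** There are three groups. Any $f_k$ not specified is zero.

(a) For $i\in[n]$, let $f_i=x_i^i$ and $f_{q-i}=x_i^{q-i}$. Then $u_i:=x_i^q$ lies in $R$. Let $U$ be the span of the $u_i$.

(b) For $a\in I:=\{q+1,\dots,q+B\}$, let $f_a=\ell_a^a$, where any $n$ of the linear forms $\ell_a$ are independent. For each *level* $b\in\{0,\dots,J-1\}$, put
$$v_{bj}=f_{q+j}\,f_{3q-Q^b-j}\in R,\qquad j\in[n],$$
and let $V_b$ be their span. Since $Q^b<q$, the $2n$ indices used are distinct elements of $I$. So $v_{b1},\dots,v_{bn}$ have degree $4q-Q^b$ and no common zero except the origin.

(c) For $h\in[H]$ and a level $b$, put $k(h,b)=(4Q+(h-1)J+b)B$, a multiple of $q$. The *digit monomials of price $h$ and level $b$* are
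$$w=x_i^{\rho Q^b},\qquad i\in[n],\ \rho\in E_h.$$
There are $N\le(g+2)n$ of them. Give $w$ the bidegree $(a_w,\rho)$, where $a_w=k(h,b)/q-4\rho\ge1$, and form the matrix $M$ of Lemma 5. The polynomials $\sum_wM_{lw}(u,v_b)\,w$ are forms of degree
$$qa_w+\rho(4q-Q^b)+\rho Q^b=k(h,b).$$
Their span $\Psi_{h,b}$ has dimension at most $(g+4)n$. Choose $\psi_a\in\Psi_{h,b}$ for $a\in I$ so that any $(g+4)n$ of them span $\Psi_{h,b}$, and set
$$f_{k(h,b)+a}=f_a\psi_a,\qquad a\in I.$$

All indices assigned in (a)–(c) are distinct and at most $r$. By Lemma 5, for $s\ge s_0:=(g+4)nr/q$ and $s'\ge s_0':=(g+4)nQ$,
$$U^{s+a_w}\,V_b^{s'+\rho}\,w\ \subset\ U^s\,V_b^{s'}\,\Psi_{h,b}. \tag{6}$$
To see this, take a vector supported in coordinate $w$, write it as a combination of the rows of $M$, and pair it with the vector of digit monomials.

**Step 1: factoring small monomials.** *Each $x^\beta$ with all $\beta_i<q$ is a product of digit monomials of total price at most $n\mu$. At each level, their values $\rho$ add up to at most $nHQ$.*

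Treat each variable separately, starting at level $0$. Suppose the remaining exponent at level $b$ is $cQ^b$.

- If $c<HQ$, finish with $c$ copies of $x_i^{Q^b}$, each of price $1$.
- Otherwise, represent $c$ modulo $Q$ at price at most $H$. The sum used is less than $HQ\le c$. Subtract it from $c$ and pass to level $b+1$.

Since $cQ^b<q\le Q^J$, the process ends by level $J-1$. The price per variable is at most $JH+HQ=\mu$, and the sum used at each level is less than $HQ$.

**Step 2: a spanning set.** *Let $d\ge(1+\delta)D_n$ and $s_1'=s_0'+nHQ$. Then $S_d$ is a sum of spaces*
$$\Big(\prod_{a\in I'}f_a^{\mu}\Big)\Big(\prod_bV_b^{s_1'}\Big)\,U^{s_1}\,x^\beta, \tag{7}$$
*where $I'\subset I$, $|I'|=B-n+1$, all $\beta_i<q$, and $qs_1\ge d-O(n^2\log n)$.*

We extract factors one at a time by Proposition B1, applied to the cofactor in each summand. While at least $n$ indices of $I$ are unused, divide by the forms $f_a^\mu$ for $n$ such indices. This extracts $B-n+1$ factors. Then, for each level $b$, divide $s_1'$ times by $v_{b1},\dots,v_{bn}$.

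Each divisor has degree $O(n\log n)$, and the total degree extracted is $O(n^2\log n)$. Since $d\ge D_n$, the cofactor always has enough degree for Proposition B1 when $n$ is large. Finally, write each monomial of the last cofactor as a monomial in the $u_i$ times $x^\beta$ with $\beta_i<q$. As $|\beta|<nq$, the bound on $s_1$ follows.

**Step 3: replacing the digit monomials.** Factor $x^\beta$ as in Step 1 and apply (6) to each factor in turn. We check that the exponents stay in the permitted range.

The exponent of $V_b$ falls by at most $nHQ$, so it stays at least $s_0'$. A factor of price $h$ lowers the exponent of $U$ by $a_w$, where $qa_w\le k(h,b)\le h(J+4Q)B$. Summing over all factors and using Lemma 4,
$$\sum_wqa_w\le n\mu(J+4Q)B=(1+o(1))\frac{(g+6)H}{\log^2Q}\,n^2\log^2n\le(1+o(1))(1+\eta)\Big(1+\frac6g\Big)D_n .$$
Since $qs_0=O(n^2\log n)$, our choice of $g$ and $\eta$ keeps the exponent of $U$ at least $s_0$ for large $n$.

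As $U$ and the $V_b$ lie in $R$, the space (7) is therefore contained in
$$R\cdot\Big(\prod_{a\in I'}f_a^\mu\Big)\Psi^{(1)}\cdots\Psi^{(W)}, \tag{8}$$
where $W\le n\mu$ and each $\Psi^{(i)}$ is one of the spaces $\Psi_{h,b}$.

**Step 4: the space (8) lies in $R$.** We show by downward induction on $i$ that
$$\Big(\prod_{a\in I'}f_a^{\mu-c_a}\Big)\Psi^{(i+1)}\cdots\Psi^{(W)}\subset R\qquad\text{whenever }0\le c_a\le\mu\text{ and }\sum_ac_a=i.$$
The case $i=W$ is clear. If $i<W\le n\mu$, fewer than $n$ indices have $c_a=\mu$. So at least $B-2n\ge(g+4)n$ indices of $I'$ have $c_a<\mu$, and the corresponding $\psi_a$ span $\Psi^{(i+1)}$. For each of them, $f_a\psi_a$ is a generator of $R$. The remaining factor lies in $R$ by the case $i+1$.

The case $i=0$ now gives $S_d\subset R$.

**Step 5: passing to a matrix.** Group the terms of a generator $f_a\psi_a$ by the indices $i,j,j'$ of $x_i$, $u_j$ and $v_{bj'}$. Each group is a form in at most five linear forms: $\ell_a$, $x_i$, $x_j$, and the two that divide $v_{bj'}$. A form of degree $k$ in five variables is a combination of at most $\binom{k+4}{4}\le(r+1)^4$ powers of linear forms, since such powers span all forms.

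So $f_1,\dots,f_r$ together require at most $rn^3(r+1)^4$ linear forms. Lemma 1 realizes them as $p_k(Ax)$ for a complex $A$, provided $m\ge n^3(r+1)^6$. This bound is $O(n^9\log^6n)$, which is below $n^{10}$ for large $n$. Surjectivity onto $S_d$ is a rank condition, so it holds for generic real $A$, simultaneously for the countably many $d$. ∎

#### 2.4.7 Proof of Theorem 5

Apply Theorem 4 to the forms $x_j\,p_2(Ax)^{(d-1)/2}$ and take real parts of the coefficients. This gives $F$ with $F(Ax)=\|Ax\|_2^{d-1}x$ for real $x$. Since $F$ is symmetric and $A$ has full column rank, $\hat\xi(\Pi A\xi^*)=\xi^*$ for all $\xi^*$ and $\Pi$.

The map $\hat\xi$ is continuous, homogeneous of degree one, and smooth away from $0$. Its derivative is therefore bounded by its maximum $\tau$ on the unit sphere. Integrating along the segment from $\Pi A\xi^*$ to $\Pi A\xi^*+\varepsilon$ gives the claim. ∎

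## 3 Algorithm: Recovery Without Root Finding

Theorem 5 gives a two-stage method.

1. Given $A$, find the coefficients of $F$ in the power sums by solving the linear equations $F(Ax)=p_2(Ax)^{(d-1)/2}x$.
2. Given noisy observations $\tilde y$, compute their first $O_\delta(n\log n)$ power sums and evaluate $\hat\xi(\tilde y)$.

The second stage uses $O_\delta(mn\log n)+(n!)^{1+\delta}$ arithmetic operations. Like the algebraic step of [1], it is linear in $m$, and it involves no eigenvalue computation or path tracking. We do not propose it as a practical solver: $n_0(\delta)$ is large, and we have no quantitative bound on $\tau$.

By Theorem 2, an expanded formula in these power sums cannot be shortened to $(n!)^{1-\delta}$ terms. This restricts formulas, and is not a lower bound on running time or circuit size. For example, it does not apply to the lattice algorithm of [8] for noiseless Gaussian data.

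## 4 Conclusions

The degree $n!$ of the power-sum method can be lowered to $(\frac{3}{2\pi^2}+o(1))\,n^2\log^2n$, and no polynomial identity does better. With enough rows, this degree is attained by a formula that is exact for every signal and Lipschitz under noise. The least number of terms remains $(n!)^{1+o(1)}$.

Our lower bound on the degree assumes $m\ge n^3\log^2n$, and our bound on the number of terms concerns the first $m/n$ power sums. The least degree when $m$ is proportional to $n$ remains open, as does the smallest $m$ for which Theorem 4 holds.

## Appendix A: Counting Symmetric Forms

For $d\le m$, the symmetric forms of degree $d$ have a basis of power-sum monomials indexed by the partitions of $d$. Let $\operatorname{par}(d)$ be their number.

**Proposition A1.** *We have $\log\operatorname{par}(d)\sim\pi\sqrt{2d/3}$ as $d\to\infty$. If $d\sim cD_n$ for a fixed $c>0$, then*
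$$\operatorname{par}(d)=(n!)^{\sqrt c+o(1)},\qquad \dim S_d=\binom{n+d-1}{n-1}=(n!)^{1+o(1)}.$$

The first statement is due to Hardy and Ramanujan [17]. The others follow from $\log n!\sim n\log n$ and $(a/b)^b\le\binom ab\le(ea/b)^b$.

## Appendix B: Ideals and Resolutions

**Proposition B1** (Macaulay [18]). *If $n$ forms in $\mathbb C[x]$ of positive degrees $d_1,\dots,d_n$ have no common zero except the origin, then their ideal contains every form of degree greater than $\sum_i(d_i-1)$.*

**Proposition B2** (Buchsbaum–Rim; see [12, §A2.6]). *Let $\mathcal E$ be a vector bundle of rank $N$ on a complex variety, and let $\mathcal K$ be the kernel of a surjection $\mathcal O^{N+c}\to\mathcal E$ with $c\ge1$. There is an exact sequence*
$$0\to\mathcal F_{c-1}\to\dots\to\mathcal F_0\to\mathcal K\to0$$
*in which $\mathcal F_j$ is a direct sum of copies of $\operatorname{Sym}^j\mathcal E^*\otimes\det\mathcal E^*$.*
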